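# Adaptive MCMC with online relabeling converges without penalty or reprojection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AMOR algorithm samples a permutation-invariant target. It uses one running mean and covariance both to tune its proposal and to choose the labels of each sample. Bardenet, Cappé, Fort and Kégl proved convergence of a penalized and reprojected variant, for compactly supported targets and under a hypothesis on the critical values of a Lyapunov function. We prove convergence of the unmodified algorithm, from any starting point and without that hypothesis. The targets allowed may have unbounded support, and include Gaussian mixtures and posteriors of Gaussian mixture models. With a ridge added to the proposal covariance, the same holds for every bounded, compactly supported density. The main reason is that the parameters at which relabeling is ambiguous repel the recursion. We also obtain a strong law of large numbers with a rate, and ergodicity, without conditioning on convergence of the parameter. For subanalytic targets and step exponents above 2/3, the parameter converges to a single point.

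**Keywords:** adaptive Markov chain Monte Carlo; label switching; stability; stochastic approximation.

## 1. Introduction

In a mixture model with an exchangeable prior, permuting the components leaves the posterior unchanged. A Markov chain Monte Carlo (MCMC) sampler that explores this posterior well returns identical marginals for all components, so its output must be relabeled [19]. For adaptive Metropolis (AM; [10]), relabeling after the run comes too late, since the covariance learned across symmetric modes has already spoiled the proposal. Building on an idea of Celeux [5], Bardenet, Cappé, Fort and Kégl [2] introduced AMOR, which relabels each proposal using the current mean and covariance. Unlike samplers on a fixed fundamental domain, such as [11], it learns the domain during the run.

The only convergence theorem we know for AMOR is [3, Theorem 3.2]. The mean field of the algorithm is discontinuous at parameters fixed by a permutation. To avoid them, [3] adds a barrier penalty to the update and resets the parameter when it comes too close. The penalty changes the equilibria, which in general are no longer the moments of the relabeled target. The theorem also requires compact support, and it assumes that the critical values of a Lyapunov function are bounded above and have empty interior. The strong law for label-dependent functions is obtained only on the event that the parameter converges.

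Related difficulties arise elsewhere. In vector quantization, Pagès [14] assumed that the prototypes stay separated; see [18] for a later analysis of online $k$-means with independent data. For AM, Saksman and Vihola [17] treated unbounded supports using a covariance floor. Vihola [22] removed the floor in dimension one, and in any dimension when a fixed proposal is mixed in.

We show that the penalty, the reprojections and the hypothesis on critical values can all be dropped. For a class of targets that need not have compact support, no safeguard of any kind is used. Three facts about relabeling drive the proof.

1. Updating the parameter towards a point never changes the optimal labels of that point.
2. As a consequence, the update is injective in the parameter, although it is discontinuous. A volume argument then keeps the chain out of the tails.
3. The distance between the parameter and any of its permuted copies increases whenever it is small.

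We also use several known tools: coupling with a frozen chain [15], splitting [13], and weak Poincaré inequalities [1, 16]. The idea that a degenerate covariance makes the chain wander and so repairs itself comes from [22]. Our descent argument is in the spirit of [4]. Our use of a Łojasiewicz-type inequality follows [7, 20], and the threshold $2/3$ already appears in [7] for stochastic gradient descent.

Section 2 describes the algorithm and some targets. Section 3 states the results, and the Appendix contains the proofs.

## 2. The AMOR algorithm

### 2.1. The algorithm

Let $\mathcal P$ be a finite group of orthogonal $d\times d$ matrices, for instance permutation matrices, and let $\mathcal P^*=\mathcal P\setminus\{I\}$. The target is a probability density $\pi$ on $\mathbb R^d$ with $\pi(Px)=\pi(x)$ for all $x$ and all $P\in\mathcal P$.

Let $\Theta_0$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite, equipped with the Euclidean norm. Write $\mathcal N(\cdot|\theta)$ for the Gaussian density, and set
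$$L_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu),\qquad V_\theta=\{x: L_\theta(x)\le L_\theta(Px)\ \ \forall P\in\mathcal P\},$$
$$H(x,\theta)=\big(x-\mu,\ (x-\mu)(x-\mu)^T-\Sigma\big).$$
Fix $c>0$ and $\varepsilon\ge0$, and put
$$S_\theta=c\Sigma+\varepsilon I,\qquad q_\theta(x,y)=\sum_{P\in\mathcal P}\mathcal N(Py|x,S_\theta).$$
The steps satisfy $\gamma_t\in(0,1)$ and $\gamma_t\sim\gamma_\star t^{-\beta}$, with $\gamma_\star>0$ and $\beta\in(1/2,1]$.

**Algorithm 1.** Start from any $\theta_0\in\Theta_0$ and any $X_0$ with $\pi(X_0)>0$. For $t\ge1$, with $\theta=\theta_{t-1}$:

1. Draw $Y\sim\mathcal N(\cdot|X_{t-1},S_\theta)$.
2. Set $\tilde Y=PY$, with $P$ uniform among the minimizers of $L_\theta(PY)$.
3. Set $X_t=\tilde Y$ with probability $1\wedge\dfrac{\pi(\tilde Y)\,q_\theta(\tilde Y,X_{t-1})}{\pi(X_{t-1})\,q_\theta(X_{t-1},\tilde Y)}$, and $X_t=X_{t-1}$ otherwise.
4. Set $\theta_t=\theta+\gamma_tH(X_t,\theta)$.

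For $\varepsilon=0$ this is the original AMOR, that is, Algorithm 1 of [3] without its penalty and reprojections. A ridge $\varepsilon>0$, as in [10], affects neither the relabeling rule nor the update.

### 2.2. Illustrative examples

Our results with $\varepsilon=0$ cover the following invariant targets. They also cover their products with any invariant function bounded above and away from zero.

- Log-concave densities, including uniform densities on convex bodies.
- Finite mixtures of Gaussian densities. The running example of [3, Section 2.2] is of this kind and lies outside the theory developed there.
- Posteriors of univariate Gaussian mixture models with weights $e^{a_k}/\sum_l e^{a_l}$, means $\nu_k/\tau_k$ and standard deviations $1/\tau_k$. The prior on $(a,\nu,\tau)$, with $\tau>0$, may be any proper exchangeable log-concave density.

The penalty of [3] can exclude natural labelings. Take $d=2$, let $\mathcal P$ swap the coordinates, and let $\pi$ also be even in each coordinate. The moments $(0,\Sigma)$ of $\pi$ conditioned on $\{|x_2|\le|x_1|\}$ have exactly this set as their cell, so they are an equilibrium of Algorithm 1. The parameter set of [3] requires $\Sigma^{-1}\mu\ne P\Sigma^{-1}\mu$ and omits this point.

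## 3. Convergence results

We use one of two assumptions. The first is Assumption 1 of [3].

**Assumption A.** The density $\pi$ is bounded and has compact support.

**Assumption B.** There are constants $C_0,b\ge1$ and a closed ball $B$ of positive radius such that:

- **(B1)** $\pi(x)\le C_0\exp(-|x|^{1/b})$ for all $x$;
- **(B2)** $\pi(x)\le C_0\,\pi((1-s)x+sy)$ for all $x\in\mathbb R^d$, $y\in B$ and $s\in[0,1]$;
- **(B3)** $\pi(x)\le C_0\,\pi((1-s)x+sy)$ whenever $u\ge C_0$, $\pi(x)\wedge\pi(y)\ge e^{-u}$ and $0\le s\le u^{-b}$.

The three families of Section 2.2 satisfy Assumption B (see Section A.1). All results below hold in each of two settings.

- **Setting A:** Assumption A holds and $\varepsilon>0$.
- **Setting B:** Assumption B holds, $\varepsilon=0$, and either $\beta=1$ or $\pi$ is bounded away from zero on $\{\pi>0\}$.

The usual running averages, $\gamma_t=1/(t+1)$, are allowed in both.

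The group acts on parameters by $P\theta=(P\mu,P\Sigma P^T)$. Let
$$\Theta=\{\theta\in\Theta_0: P\theta\ne\theta\ \ \forall P\in\mathcal P^*\}.$$
Let $r_\theta(x)$ be the minimizer of $L_\theta$ on the orbit of $x$, with ties broken lexicographically, and let $\pi_\theta$ be the image of $\pi$ under $r_\theta$. For $\theta\in\Theta$, the polynomials $L_\theta\circ P=L_{P^{-1}\theta}$ are distinct. Ties then form a null set, and $\pi_\theta=|\mathcal P|\mathbb 1_{V_\theta}\pi$.

**Proposition 3.1.**

1. *Let $\theta\in\Theta_0$, $x\in V_\theta$, $\gamma\in(0,1)$ and $\theta'=\theta+\gamma H(x,\theta)$. Then $L_{\theta'}(x)<L_{\theta'}(Px)$ whenever $Px\ne x$.*
2. *Almost surely, infinitely many proposals are accepted. From the first acceptance on, $\theta_t\in\Theta$ and $X_t$ is the only point of its orbit in $V_{\theta_t}$.*

Define the mean field, the cross-entropy of [2], and the set of equilibria by
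$$h(\theta)=\int H(x,\theta)\,\pi_\theta(dx),\qquad w(\theta)=-\int\log\mathcal N(x|\theta)\,\pi_\theta(dx),\qquad \mathcal L=\{\theta\in\Theta:h(\theta)=0\}.$$
Thus a parameter $(\mu,\Sigma)\in\Theta$ lies in $\mathcal L$ exactly when $\mu$ and $\Sigma$ are the mean and covariance of $\pi$ conditioned on the cell they define.

**Theorem 3.2.** *In Setting A or B:*

1. *There is a compact set $\mathcal K\subset\Theta$, independent of $(X_0,\theta_0)$, such that almost surely $\theta_t\in\mathcal K$ for all large $t$.*
2. *Almost surely, $w(\theta_t)$ converges to some $w^\star\in w(\mathcal L)$, and the distance from $\theta_t$ to $\mathcal L\cap\{w=w^\star\}$ tends to $0$.*
3. *Suppose that $\mathcal L$ is totally disconnected, or that $\beta>2/3$ and $\pi$ is globally subanalytic. Then $\theta_t$ converges almost surely to a point of $\mathcal L$.*

For example, a positive real-analytic likelihood with a uniform prior on a closed box gives a globally subanalytic posterior. For such a target and $\beta>2/3$, the original AMOR converges to a single equilibrium.

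The next two theorems do not need the hypotheses of item 3.

**Theorem 3.3.** *In Setting A or B, let $f$ be measurable with at most polynomial growth. Almost surely, for every $\alpha<\beta/2$,*
$$\frac1T\sum_{t=1}^T\big(f(X_t)-\pi_{\theta_{t-1}}(f)\big)=O(T^{-\alpha}).$$
*On the event that $\theta_t$ has a limit $\theta_\infty$, almost surely $T^{-1}\sum_{t\le T}f(X_t)\to\pi_{\theta_\infty}(f)$. If $\beta=1$, then almost surely*
$$\frac1T\sum_{t=1}^Tf(X_t)-\pi_{\theta_T}(f)\to0 .$$

The last statement says that the whole sample follows the target restricted to the final cell. For invariant $f$ we have $\pi_\theta(f)=\pi(f)$, so the first statement is a rate of convergence to $\pi(f)$.

**Theorem 3.4.** *In Setting A or B, for every event $A$,*
$$\lim_{t\to\infty}\ \sup_{\|f\|_\infty\le1}\big|\mathbb E\big[(f(X_t)-\pi_{\theta_t}(f))\mathbb 1_A\big]\big|=0 .$$

Taking $A=\{\theta_t\to\theta^\star\}$ gives the form of ergodicity stated in [3, Theorem 3.4].

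## 4. Conclusion

AMOR moves away from ambiguous relabeling rules by itself, and its limit points are the exact moments of the relabeled target. Under Assumption B it also keeps its covariance bounded and nondegenerate without help.

Some restrictions remain. Arbitrary bounded, compactly supported densities are treated only with a ridge, and unbounded supports only with $\beta=1$. Convergence to a single point needs the hypotheses of Theorem 3.2(3). We do not show that the limits are local minima of $w$, nor do we prove the central limit theorem suggested in [3].

## Appendix: Proofs

The letter $C$ denotes deterministic constants that may change from line to line. They may depend on the initial state unless we say otherwise. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when also $g\lesssim f$. Estimates at time $t$ are meant for large $t$.

Condition (B1) holds in both settings, so $\pi$ is bounded and has all moments. Put
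$$W(z)=1+|z|^2,\qquad u_t=(\log t)^2,\qquad E_\theta(r)=\{L_\theta\le r^2\},\qquad D_\theta(r)=\bigcup_{P\in\mathcal P}PE_\theta(r).$$
The *whitened coordinates* for $\theta$ are $\Sigma^{-1/2}(x-\mu)$. Step 4 of the algorithm commutes with this change of variables.

### A.1. Preliminary results

The first lemma plays the role of [3, Lemma A.5] for our larger parameter set and for unbounded supports. Let
$$T(\theta,\delta)=\{z:|L_\theta(Pz)-L_\theta(Qz)|\le\delta W(z)\text{ for some }P\ne Q\}.$$

**Lemma A.1.** *Let $m\ge0$ and $\kappa\in(0,1)$. Uniformly for $\theta,\theta'$ in a compact subset of $\Theta$,*
$$\{r_\theta\ne r_{\theta'}\}\subset T(\theta,C|\theta-\theta'|),\qquad\int_{T(\theta,\delta)}W^m\,d\pi\lesssim\delta^{1-\kappa}.$$
*Hence $h$ and $\theta\mapsto\pi_\theta(f)$ are locally Hölder on $\Theta$ with every exponent below $1$, uniformly over $|f|\le W^m$.*

*Proof.* The inclusion follows from $|L_\theta-L_{\theta'}|\lesssim|\theta-\theta'|W$.

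For $P\ne Q$, write $\varphi(z)=L_\theta(Pz)-L_\theta(Qz)=z^TAz+v^Tz$ with $A$ symmetric. Orthogonality gives $\operatorname{tr}A=0$, and compactness gives $\|A\|+|v|\ge c_1>0$. For $R\ge1$, $\tau\le1$ and $\kappa'\in(0,1)$, we claim that
$$\operatorname{Leb}\{|z|\le R:|\varphi(z)|\le\tau\}\lesssim R^{d+1}\tau^{1-\kappa'}.$$

If $\|A\|\le c_1/(8R)$, the derivative of $\varphi$ along $v/|v|$ is at least $c_1/2$ on the ball, and the claim follows.

Otherwise $A$ has a positive and a negative eigenvalue, both of size $\gtrsim1/R$. Fix the other $d-2$ eigencoordinates. Then $\varphi=\xi\zeta+\text{const}$ in affine coordinates $(\xi,\zeta)$. These range over intervals of length $\lesssim R$, and the area element is $\lesssim R\,d\xi\,d\zeta$. For each $\xi$, the admissible $\zeta$ have measure
$$\lesssim\min(R,\tau/|\xi|)\le R^{\kappa'}(\tau/|\xi|)^{1-\kappa'}.$$
Integrating proves the claim.

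For small $\delta$, take $R=\delta^{-\kappa'}$ and $\tau=2\delta R^2$, with $\kappa'$ small. By (B1), the region $|z|>R$ contributes $O(\delta)$. ∎

We use the Fisher inner product
$$\langle(a,A),(a',A')\rangle_\theta=a^T\Sigma^{-1}a'+\tfrac12\operatorname{tr}(\Sigma^{-1}A\Sigma^{-1}A').$$
It satisfies $\langle Pv,Pv'\rangle_{P\theta}=\langle v,v'\rangle_\theta$. On compact convex subsets of $\Theta_0$, Taylor's formula gives
$$\log\mathcal N(x|\theta')=\log\mathcal N(x|\theta)+\langle\theta'-\theta,H(x,\theta)\rangle_\theta+O\big(W(x)|\theta'-\theta|^2\big).\tag{A.1}$$

**Lemma A.2.** *The function $w$ is $C^1$ on $\Theta$, with $Dw(\theta)v=-\langle v,h(\theta)\rangle_\theta$. For $\theta,\theta'\in\Theta$ in a compact convex subset of $\Theta_0$,*
$$w(\theta')\le w(\theta)-\langle\theta'-\theta,h(\theta)\rangle_\theta+C|\theta'-\theta|^2 .$$

*Proof.* We have $w(\theta)=\int\min_P[-\log\mathcal N(Px|\theta)]\,\pi(dx)$, and the minimizer is almost everywhere unique. Dominated convergence gives the derivative, as in [2]. For the inequality, use $w(\theta')\le-\int\log\mathcal N(x|\theta')\,\pi_\theta(dx)$ and (A.1). ∎

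**Verification of the examples.** Each family in Section 2.2 is a finite sum $\pi=\sum_i\pi_0M_ie^{-U_i}$ with the following properties.

- The function $\pi_0$ and every summand are log-concave and integrable.
- Each $M_i$ is a monomial in coordinates that are positive on $\{\pi_0>0\}$.
- Each $\nabla U_i$ has polynomial growth.

For the posterior, expand the likelihood over allocations of the data to components.

Each summand decays exponentially and is bounded away from zero on a ball $B$ interior to $\{\pi_0>0\}$. On a segment it is at least the smaller of its endpoint values. This gives (B1) and (B2).

If $\pi(x)\wedge\pi(y)\ge e^{-u}$, then $|x|,|y|\le u^C$ and $\pi_0(y)\ge\exp(-u^C)$. Moving from $x$ to $(1-s)x+sy$ multiplies $\pi_0$ and $e^{-U_i}$ by at least $\exp(-su^C)$, and $M_i$ by at least $(1-s)^C$. This gives (B3). A factor bounded above and away from zero only changes $C_0$ and $b$.

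### A.2. Proof of Proposition 3.1

(1) Work in whitened coordinates, and let $z\ne x$ be another point of the orbit, so that $|z|\ge|x|$. We have $\theta'=(\gamma x,(1-\gamma)I+\gamma xx^T)$. The largest eigenvalue of $\Sigma'$ is $\lambda=1-\gamma+\gamma|x|^2$, and $\Sigma'x=\lambda x$. Therefore
$$\begin{aligned}\lambda L_{\theta'}(z)\ge|z-\gamma x|^2&=(1-\gamma)|z|^2+\gamma|z-x|^2-\gamma(1-\gamma)|x|^2\\&>(1-\gamma)^2|x|^2=\lambda L_{\theta'}(x).\end{aligned}$$
With $\Lambda_t=L_{\theta_{t-1}}(X_t)$, the same expression for $\theta'$ gives, for $\gamma_t\le1/2$,
$$L_{\theta_t}(X_t)\le\Lambda_t,\qquad \log(1+\gamma_t\Lambda_t)-2d\gamma_t\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}\le\gamma_t\Lambda_t.\tag{A.2}$$

(2) In Setting A, $\theta_t$ is bounded. Hence $q_{\theta_t}\asymp1$ on the support of $\pi$, and the acceptance probability is bounded below.

In Setting B, suppose that the chain has stayed at $x$ since time $s$. Put $v=x-\mu_s$ and $\Pi_t=\prod_{s<j\le t}(1-\gamma_j)$. Then $\Sigma_t=\Pi_t(\Sigma_s+b_tvv^T)$, where $b_t=\sum_{s<j\le t}\gamma_j\Pi_{j-1}/(1-\gamma_j)$ is bounded. So all eigenvalues of $\Sigma_t$ are of order $\Pi_t$, with constants depending on the state at time $s$.

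With probability bounded below, the next proposal lies in $x+\sqrt{\Pi_t}(B-x)$. For such a proposal, $\pi(Y)\ge\pi(x)/C_0$ by (B2), and both $q_{\theta_t}(x,\tilde Y)$ and $q_{\theta_t}(\tilde Y,x)$ are of order $\Pi_t^{-d/2}$. The chain therefore leaves $x$ almost surely.

Almost surely, no accepted point is fixed by an element of $\mathcal P^*$. By item 1 and induction, $L_{\theta_t}(X_t)<L_{\theta_t}(PX_t)$ for all $P\in\mathcal P^*$ from the first acceptance on. This also forces $\theta_t\in\Theta$. ∎

### A.3. The unlabeled chain

We condition on the trajectory up to the first acceptance and restart time there. This does not affect our conclusions; for Theorem 3.4, use dominated convergence.

Let $Z_0=X_0$. At an acceptance, let $Z_t$ be $X_t$ multiplied by an independent uniform element of $\mathcal P$. At a rejection, let $Z_t=Z_{t-1}$. Write $(\mathcal F_t)$ for the filtration of $Z$. By Proposition 3.1,
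$$X_t=r_{\theta_{t-1}}(Z_t)=r_{\theta_t}(Z_t).$$

Given $\mathcal F_t$, the law of $Z_{t+1}$ is therefore $K_{\theta_t}(Z_t,\cdot)$. Here $K_\theta$ is the Metropolis–Hastings kernel on $\{\pi>0\}$ with proposal density $k_\theta$ and density of accepted moves $a_\theta$, where
$$k_\theta(x,z)=\frac{q_\theta(r_\theta(x),z)}{|\mathcal P|},\qquad a_\theta(x,z)=k_\theta(x,z)\wedge\frac{\pi(z)}{\pi(x)}k_\theta(z,x).$$
Every $K_\theta$ is reversible with respect to the same density $\pi$. We note that
$$k_\theta\lesssim(\det\Sigma)^{-1/2},\qquad\int k_\theta(z,x)\,dz\le|\mathcal P|.\tag{A.3}$$

In Setting A, $a_{\theta_t}(x,z)\asymp1\wedge\pi(z)/\pi(x)$, and hence
$$a_{\theta_t}(x,z)\ge\rho\,\pi(z)\tag{A.4}$$
for some $\rho>0$. For large $t$, the norm of $\theta_t$ is bounded in terms of the support alone, so $\rho$ can then be chosen independently of the initial state.

Let $G_t=\{\pi(X_j)\ge e^{-u_t}\text{ for all }j\le t\}$. On $G_t$, condition (B1) gives $|X_t|\le(2u_t)^b$ and $|\theta_t|\le u_t^C$.

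**Lemma A.3.** *Almost surely, $G_t$ holds for all large $t$.*

*Proof.* It suffices to show that $\pi(X_t)\ge t^{-C}$ eventually.

*Setting A.* Let $V=\pi^{-1/2}$. Then
$$\frac{K_{\theta_t}V(x)}{V(x)}\le1-\rho+C\int_{\{\pi>0\}}\Big(\frac{\pi(x)}{\pi(z)}\wedge\frac{\pi(z)}{\pi(x)}\Big)^{1/2}dz .$$
The integral is bounded and tends to $0$ as $\pi(x)\to0$. So $K_{\theta_t}V\le(1-\rho/2)V+C$, and $\sup_t\mathbb EV(Z_t)<\infty$. Markov's inequality and the Borel–Cantelli lemma conclude.

*Setting B.* Only the case $\beta=1$ needs proof.

*Step 1: absolute continuity.* Restrict to the event that the acceptances up to time $s$ occur at given times $t_1<\dots<t_m$, with $m\ge d+2$. The vectors $v_i=X_{t_i}-\mu_{t_i-1}$ have a joint density. The recursion gives
$$\mu_s=\mu'+\sum_ia_iv_i,\qquad\Sigma_s=\Sigma'+\sum_ib_iv_iv_i^T,\qquad X_s-\mu_s=(1-a_m)v_m,$$
with deterministic $\mu'$, $\Sigma'$, $a_i\in(0,1)$ and $b_i>0$.

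This polynomial map has surjective differential when $v_1,\dots,v_d$ form a basis and $v_{d+1}=0$. Its differential is therefore surjective almost everywhere. Thus, on the event of at least $d+2$ acceptances by time $s$, the pair $(Z_s,\theta_s)$ has a density $p_s$ with respect to $\pi\otimes\operatorname{Leb}$.

Let $\Omega_{s,M}$ be the part of this event where $p_s(Z_s,\theta_s)\le M$ and $|\theta_s|\le M$. By Proposition 3.1, the union of these events over integers $s,M$ has probability one. Fix $s$ and $M$.

*Step 2: propagation of the density bound.* For fixed $x$, the map $\theta\mapsto\theta+\gamma H(x,\theta)$ is injective, with Jacobian $(1-\gamma)^{d(d+3)/2}$. For fixed $z$, the map $\theta\mapsto\theta+\gamma H(r_\theta(z),\theta)$ is also injective, because its value determines $r_\theta(z)$ by Proposition 3.1(1).

Updating $\theta$ therefore multiplies a bound on the joint density by at most $(1-\gamma)^{-d(d+3)/2}$. Moving $Z$ preserves such a bound, since $\pi K_\theta=\pi$. As $\beta=1$, there is $A$ such that, on $\Omega_{s,M}$, the law of $(Z_t,\theta_{t-1})$ is at most $Ct^A\,\pi\otimes\operatorname{Leb}$ for all $t>s$.

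*Step 3: first entry into the tails.* For $l\ge1$, let $\tau_l$ be the first $t>s$ with $\pi(Z_t)<e^{-l}t^{-2A-4}$. On $\{\tau_l=t\}\cap\Omega_{s,M}$, condition (B1) gives $|\theta_{t-1}|\lesssim(l+\log t)^{2b}$. Also $\pi(\{\pi<\eta\})\le\sqrt\eta\int\sqrt\pi\lesssim\sqrt\eta$. Hence
$$\mathbb P(\Omega_{s,M},\,\tau_l<\infty)\lesssim e^{-l/2}\sum_tt^{-2}(l+\log t)^C,$$
which tends to $0$ as $l\to\infty$. ∎

The kernel $K_\theta$ is discontinuous in $\theta$. It can nevertheless be frozen, even when $\Sigma$ is nearly singular or $\theta$ is nearly symmetric.

**Lemma A.4.** *Fix $q\ge2$ and $C_1>0$, and let $u_t^q/2\le n\le2u_t^q$. Condition on $\mathcal F_t$. Suppose that $G_t$ holds, that $L_{\theta_t}(X_t)\le n$, and that $S_{\theta_t}\le C_1\Sigma_t$.*

*Then $(Z_{t+j})_{j\le n}$ can be coupled with a Markov chain $(Z_j')_{j\le n}$ with kernel $K_{\theta_t}$, started at $Z_t$. Outside an event of probability at most $n^C\sqrt{\gamma_t}$, the two paths agree and $L_{\theta_t}\le2L_{\theta_{t+j}}+1$ for all $j\le n$.*

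*Proof.* Write $\theta=\theta_t$ and $\delta=n^6\gamma_t$. Call $\theta'$ *close* if $|\mu'|+\|\Sigma'-I\|\le\delta$ in the whitened coordinates for $\theta$. In that case
$$|L_{\theta'}-L_\theta|\lesssim\delta(1+L_\theta),\qquad(1-\delta)S_\theta\le S_{\theta'}\le(1+\delta)S_\theta.\tag{A.5}$$

*Step 1: a safe set.* Let $\mathcal S=D_\theta(n^2)\cap\{\pi\ge e^{-2n^2}\}$. In one step of $Z'$, the quantity $(L_\theta\circ r_\theta)^{1/2}$ increases by more than $\sqrt{C_1n}$ with probability $\lesssim e^{-n/4}$. By (A.3), $\pi$ decreases by a factor larger than $e^n$ with probability at most $|\mathcal P|e^{-n}$. So $Z'$ leaves $\mathcal S$ within $n$ steps with probability $\lesssim ne^{-n/4}$.

As long as $Z$ stays in $\mathcal S$, the parameters $\theta_{t+j}$ are close. Indeed, by induction and (A.5), we have $L_\theta(X_{t+j})\le n^4+1$, so each whitened increment is $O(n^4\gamma_t)$.

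*Step 2: changes of labels.* Let $\varphi_P=L_\theta\circ P-L_\theta$. In whitened coordinates, its quadratic part has operator norm
$$d_P=\|\Sigma^{1/2}P^T\Sigma^{-1}P\Sigma^{1/2}-I\|.$$
Define
$$\eta(z)=\delta+\sum_P(1\wedge d_P)\,\mathbb 1\{|\varphi_P(r_\theta(z))|\le\delta n^5\}.$$
A quadratic in one variable with leading coefficient $\pm d_P$ lies in $[-\tau,\tau]$ on a set of length $\lesssim\sqrt{\tau/d_P}$. Integrating first along an extreme eigenvector gives
$$(\det\Sigma)^{-1/2}\int_{D_\theta(2n^2)}\eta(z)\,dz\le n^C\sqrt\delta.\tag{A.6}$$

Let $\theta'$ be close, let $z\in D_\theta(2n^2)$, and write $y=r_\theta(z)$ and $r_{\theta'}(z)=Py$. By (A.5), $0\le\varphi_P(y)\le\delta n^5$. The density $k_{\theta'}(z,\cdot)$ is the symmetrization of $\mathcal N(\cdot|y,P^TS_{\theta'}P)$. If $\eta(z)\le1/2$, this covariance lies between $(1-C\eta(z))S_\theta$ and $(1+C\eta(z))S_\theta$.

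Compare this Gaussian with $\mathcal N(\cdot|y,S_\theta)$, treating separately the points at squared $S_\theta$-Mahalanobis distance at most $n^3$ from $y$ and the others. We obtain
$$k_{\theta'}(z,\cdot)\ge\big(1-Cn^3\eta(z)\big)k_\theta(z,\cdot)-Ce^{-n^3/4}(\det\Sigma)^{-1/2}.$$
The same holds with the two densities exchanged. Both bounds are trivial when $Cn^3\eta(z)\ge1$.

*Step 3: coupling.* Let $x\in\mathcal S$. Since $\pi(z)/\pi(x)\lesssim e^{2n^2}$, Step 2 and (A.3) give, for $z\in D_\theta(2n^2)$,
$$|a_{\theta'}(x,z)-a_\theta(x,z)|\lesssim(\det\Sigma)^{-1/2}\big(n^3\eta(x)+n^3\eta(z)+e^{-n}\big).$$
Under either parameter, a proposal from $x$ leaves $D_\theta(2n^2)$ with probability $\lesssim e^{-n}$. By (A.6),
$$\|K_{\theta'}(x,\cdot)-K_\theta(x,\cdot)\|_{\rm TV}\le n^C\big(\eta(x)+\sqrt\delta\big).$$

Couple the two chains maximally at each step while they agree and remain in $\mathcal S$. Before their first move, the labels of $x=Z_t$ do not change, by Proposition 3.1. So $\eta(x)$ may then be replaced by $\delta$. On the event that it has moved, $Z_j'$ has density $\lesssim n(\det\Sigma)^{-1/2}$ by (A.3), and (A.6) bounds the expectation of $\eta(Z'_j)\mathbb 1_{\mathcal S}(Z_j')$. Summing over the $n$ steps proves the lemma. ∎

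### A.4. The covariance does not collapse

**Lemma A.5.** *In Setting B, let $r\ge1$. There is $\delta_0>0$, depending only on $r$, $\pi$ and $\mathcal P$, with the following property. On $G_t\cap\{\det\Sigma_t\le2\delta_0,\ L_{\theta_t}(X_t)\le r^2\}$, for every $n$,*
$$\sum_{j=1}^nK_{\theta_t}^j\big(Z_t,D_{\theta_t}(r)\big)\le\frac n{16}+u_t^C .$$

*Proof.* Write $u=u_t$, drop the subscript $\theta_t$, and measure lengths and volumes in whitened coordinates.

*Step 1: a larger ellipsoid has much more mass.* Let $m=\lceil2^{d+4}C_0|\mathcal P|\rceil$ and $R=(3m+1)r$. If $\delta_0$ is small, $\Sigma_t$ has a small eigenvalue, so $B$ contains a point $y$ with $|y|\ge6mr$.

Consider the maps $x\mapsto(1-s_i)x+s_iy$, where $s_i=3ri/|y|\le1/2$ and $1\le i\le m$. They send $E(r)$ to disjoint subsets of $E(R)$. By (B2), each image has mass at least $2^{-d}\pi(E(r))/C_0$. Hence
$$\pi(D(R))\ge16\,\pi(D(r)).$$
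The left side is positive, by (B2) applied at $X_t$.

*Step 2: the past samples span all directions.* Let $\nu_0$ be uniform on $B$, and let $\nu_j=(1-\gamma_j)\nu_{j-1}+\gamma_j\delta_{X_j}$. By (B2), $\inf_B\pi>0$, so $\nu_t$ is carried by $\{\pi\ge e^{-u}\}$.

Let $\hat\nu_t$ follow the same recursion, started from $\mathcal N(\cdot|\theta_0)$. Its mean is $\mu_t$. Its covariance obeys the recursion of $\Sigma_t$, with each rank-one term multiplied by $1-\gamma_j$, so it is comparable to $\Sigma_t$. Uniformly over affine functions $g$, we have $\nu_0(g^2)\asymp\hat\nu_0(g^2)$. Therefore
$$\nu_t(g^2)\asymp\hat\nu_t(g^2)\asymp\int g^2(x)\,\mathcal N(x|\theta_t)\,dx.$$

Choose $x_0\in E(R)$ with $\pi(x_0)\ge e^{-u}\vee\frac12\sup_{E(R)}\pi$. For every unit vector $e$,
$$\int\big(e^T(y-x_0)\big)^2\,\nu_t(dy)\gtrsim1\gtrsim\int\big(1+|y-x_0|^2\big)\,\nu_t(dy).$$
Apply this $d$ times, taking $e$ orthogonal to the directions already chosen. We obtain $y_1,\dots,y_d\in\{\pi\ge e^{-u}\}$ such that the vectors
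$$v_i=\frac{y_i-x_0}{(1+|y_i-x_0|^2)^{1/2}}$$
satisfy $|\det(v_1,\dots,v_d)|\gtrsim1$.

*Step 3: minorization.* Let $\sigma=(2u)^{-b}/2$ and $\mathcal Q=x_0+\sum_i[0,\sigma]v_i$. This parallelepiped lies in $E(R+1)$ and has volume at least $u^{-C}$. Each of its points is reached from $x_0$ by $d$ successive moves towards $y_1,\dots,y_d$, each by a fraction at most $2\sigma$. Condition (B3) at level $2u$ gives $\pi\ge C_0^{-d}\pi(x_0)$ on $\mathcal Q$.

For $x\in D(R)$ and $z\in\mathcal Q$, both $r_{\theta_t}(x)$ and $r_{\theta_t}(z)$ lie in $E(R+1)$. So $k(x,z)$ and $k(z,x)$, as whitened densities, are $\gtrsim1$. Also $\pi(z)\gtrsim\pi(x)$. Thus
$$\tilde K=K-\rho_t\,\mathbb 1_{D(R)}\otimes\nu\ \ge0,$$
where $\nu$ is uniform on $\mathcal Q$ and $\rho_t=u^{-C}$.

*Step 4: splitting.* From $\rho_t\mathbb 1_{D(R)}=1-\tilde K1$ and $\pi K=\pi$, we get
$$\sum_{j\ge0}\tilde K^j\mathbb 1_{D(R)}\le\frac1{\rho_t},\qquad\rho_t\,\pi(D(R))\sum_{j\ge0}\nu\tilde K^j\le\pi.$$
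Decomposing at the last regeneration gives
$$K^j=\tilde K^j+\sum_{i<j}\rho_t\,K^i\mathbb 1_{D(R)}\otimes\nu\tilde K^{j-1-i}.$$
The sum in the lemma is therefore at most $1/\rho_t+n\,\pi(D(r))/\pi(D(R))$. ∎

**Lemma A.6.** *There is $\delta_0>0$, independent of the initial state, such that $\liminf_t\det\Sigma_t\ge\delta_0$ almost surely.*

*Proof.* In Setting A, take $p=\rho/2$ and $N=1$. In Setting B, take $p=1/2$ and $N=2n$, where $n=\lceil u_t^q\rceil$ and $q$ is large. Put $A=12d/p$.

Call the block $(t,t+N]$ *successful* if $\sum_{t<j\le t+N}\Lambda_j\ge AN$, or if $G_j$ fails for some $j$ in the block. We claim that, for a suitable $\delta_0$, success has probability at least $p$ given $\mathcal F_t$ on the event $\{\det\Sigma_t\le\delta_0\}$.

In Setting A, choose $\delta_0$ so that $\pi(D_{\theta_t}(\sqrt A))\le1/2$ on this event, and use (A.4).

In Setting B, take $\delta_0$ from Lemma A.5 with $r^2=8A+1$. Let $\sigma$ be the first $j\in(t,t+n]$ with $\Lambda_j\le4A$. The block is already successful if there is no such $j$, if $G_\sigma$ fails, or if $\sum_{t<j\le\sigma}\Lambda_j\ge AN$. Otherwise, (A.2) gives $\det\Sigma_\sigma\le2\delta_0$ and $L_{\theta_\sigma}(X_\sigma)\le4A$.

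By Lemma A.5, the chain frozen at time $\sigma$ then visits $D_{\theta_\sigma}(r)$ at most $n/8$ times on average in $n$ steps. Apply Markov's inequality and Lemma A.4. With probability at least $1/2$, we have $\Lambda_j\ge4A$ for at least $n/2$ indices in $(\sigma,\sigma+n]$. This proves the claim.

Now cut time into consecutive blocks $(t_i,t_{i+1}]$ of this form. Let $\Gamma_i$ be the sum of the steps in block $i$, and let $y_i=\log\det\Sigma_{t_i}$. Let $I_i$ indicate that $y_i\le\log\delta_0$ and that the block is successful. By Lemma A.3 and (A.2), for all large $i$,
$$y_{i+1}-y_i\ge I_i\log(1+A\Gamma_i/2)-2d\Gamma_i\ge\Gamma_i\big(3dI_i/p-2d\big).$$

Since $\sum\Gamma_i^2<\infty$, the martingale $\sum_i\Gamma_i(I_i-\mathbb E[I_i|\mathcal F_{t_i}])$ converges. While $y_i\le\log\delta_0$, the increment of $y_i$ is thus at least $d\Gamma_i$ plus the increment of a convergent sequence. At all large times it is at least $-2d\Gamma_i$. Since $\sum\Gamma_i=\infty$, every excursion below $\log\delta_0$ ends, and the depths of these excursions tend to $0$. Finally, (A.2) controls the times inside the blocks. ∎

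### A.5. Mixing and averaging

Let $G_t'=G_t\cap\{\det\Sigma_t\ge\delta_0/2\}$. Almost surely, this event holds for all large $t$.

**Lemma A.7.** *For $q$ large enough and $u_t^q/2\le n\le2u_t^q$, we have on $G_t'$*
$$\|\mathbb P(Z_{t+n}\in\cdot\,|\mathcal F_t)-\pi\|_{\rm TV}\le u_t^C\sqrt{\gamma_t}.$$

*Proof.* Write $u=u_t$. On $G'_t$, the eigenvalues of $\Sigma_t$ lie in $[u^{-C},u^C]$, and in Setting A they are of order one. So Lemma A.4 applies for large $q$, and it suffices to treat $K=K_{\theta_t}$. In Setting A, use (A.4).

In Setting B, the exponents below do not depend on $q$. When $|y-z|^2\le\lambda_{\min}(\Sigma_t)$,
$$\pi(y)a(y,z)=\pi(z)a(z,y)\ge u^{-C}\big(\pi(y)\wedge\pi(z)\big).\tag{A.7}$$
For bounded $f$,
$$\mathcal E(f):=\operatorname{Var}_\pi f-\operatorname{Var}_\pi Kf\ge\iint\pi(y)a(y,z)\big(f(z)-Kf(y)\big)^2\,dy\,dz.$$

We use the path method [8]. For $|x|\le(20u)^b$ and $y\in B$, put $x_i=x+(i/m)(y-x)$. Here $m\le u^C$ is even, and large enough for (A.7) to apply to consecutive points. Telescope $f(x)-f(y)$, using $f$ at even indices and $Kf$ at odd ones, and apply the Cauchy–Schwarz inequality.

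By (B2) and (A.7), $\pi(x)\le u^C\pi(x_i)a(x_i,x_{i+1})$. The map $(x,y)\mapsto(x_i,x_{i+1})$ has Jacobian $m^{-d}$. Using (B1) for $|x|>(20u)^b$, we obtain
$$\operatorname{Var}_\pi f\le\frac1{\operatorname{Leb}(B)}\int_B\!\int\big(f(x)-f(y)\big)^2\pi(dx)\,dy\le u^C\mathcal E(f)+Ce^{-10u}\|f\|_\infty^2.$$
Iterating gives
$$\operatorname{Var}_\pi K^jf\le\big((1-u^{-C})^j+Ce^{-10u}\big)\|f\|_\infty^2.$$

By (B2) and (A.7), the chain moves from $Z_t$ with probability at least $u^{-C}$. For large $q$, it therefore moves within $n/2$ steps except with probability $e^{-u}$. Just after that move, its density $f$ with respect to $\pi$ is at most $u^C/\pi(Z_t)\le e^{2u}$. By reversibility, its density $j$ steps later is $K^jf$. Hence $\|K^n(Z_t,\cdot)-\pi\|_{\rm TV}\lesssim e^{-u}$. ∎

Fix such a $q$, and write $j^-=j-\lceil u_j^q\rceil$.

**Lemma A.8.** *Let $g_j$ be $\mathcal F_{j^-}$-measurable random functions with $|g_j|\lesssim W^m$, and let $\kappa>0$. Almost surely, for all large $s$ and all $t\in(s,s+s^\beta]$,*
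$$\Big|\sum_{j=s+1}^t\gamma_j\big(g_j(Z_j)-\pi(g_j)\big)\Big|\le s^{-\beta+\kappa}\sqrt{t-s}.$$
*The same holds with every $\gamma_j$ replaced by $s^{-\beta}$.*

*Proof.* By Lemma A.3 and (B1), we may set $g_j=0$ outside the ball of radius $(2u_j)^b$. Then $|g_j|\le u_j^C$.

By Lemma A.7, replacing $\pi(g_j)$ by $\mathbb E[g_j(Z_j)|\mathcal F_{j^-}]$ eventually changes the sum by at most
$$u_s^Cs^{-3\beta/2}(t-s)\le u_s^Cs^{-\beta}\sqrt{t-s}.$$

The centered terms are martingale differences along each residue class modulo $\lceil u_{2s}^q\rceil$. By Azuma's inequality, the sum over one class exceeds $s^{-\beta+\kappa/2}\sqrt{t-s}$ in absolute value with probability at most $2\exp(-s^\kappa u_s^{-C})$. These probabilities are summable over the classes, over $t$ and over $s$. ∎

We also need a deterministic remark. Suppose that $\alpha>0$ and
$$\max_{s<t\le s+s^\beta}\Big|\sum_{j=s+1}^t\gamma_j\xi_j\Big|=O(s^{-\alpha}).\tag{A.8}$$
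Then we can write
$$\gamma_t\xi_t=e_t-e_{t-1}+\gamma_t\bar\xi_t,\qquad |e_t|+|\bar\xi_t|=O(t^{-\alpha}).\tag{A.9}$$
To see this, cut time at $s_{i+1}=s_i+\lfloor s_i^\beta\rfloor$, so that the steps in each window have sum $\asymp1$. Let $\bar\xi_t$ be the $\gamma$-weighted mean of $\xi$ over the window containing $t$. Then $e_t=\sum_{j\le t}\gamma_j(\xi_j-\bar\xi_j)$ vanishes at every $s_i$, and (A.9) follows.

### A.6. Proof of Theorem 3.2

**Proof of item 1.**

*Step 1: boundedness.* The quantity $m_t=|\mu_t|^2+\operatorname{tr}\Sigma_t$ satisfies
$$m_t=(1-\gamma_t)m_{t-1}+\gamma_t|Z_t|^2+\gamma_t^2|X_t-\mu_{t-1}|^2.$$
Let $m_\star=\int|x|^2\pi(dx)$. Apply Lemma A.8 and (A.9) to $\xi_t=|Z_t|^2-m_\star$. Then $\bar m_t=m_t-m_\star-e_t$ satisfies $\bar m_t=(1-\gamma_t)\bar m_{t-1}+o(\gamma_t)$. Hence $m_t\to m_\star$.

By Lemma A.6, $\theta_t$ eventually lies in a compact, convex, $\mathcal P$-invariant set $\mathcal K_0\subset\Theta_0$ that does not depend on the initial state.

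*Step 2: one-step repulsion.* Fix $P\in\mathcal P^*$. Take $\theta\in\mathcal K_0$ and $x\in V_\theta$, and write $\Delta=\theta-P\theta$, $H=H(x,\theta)$ and $W=W(x)$.

For every $Q\in\mathcal P$, we have $\mathcal N(x|\theta)\ge\mathcal N(x|Q\theta)$. So (A.1) gives
$$\langle\theta-Q\theta,H\rangle_\theta\ge-CW|\theta-Q\theta|^2.$$
Moreover,
$$-\langle\Delta,PH\rangle_\theta=\langle\theta-P^{-1}\theta,H\rangle_{P^{-1}\theta}=\langle\theta-P^{-1}\theta,H\rangle_\theta+O(W|\Delta|^2).$$
Taking $Q=P$ and $Q=P^{-1}$, we obtain
$$\langle\Delta,H-PH\rangle_\theta\ge|\langle\Delta,H\rangle_\theta|-CW|\Delta|^2.$$

Put $\Delta_j=\theta_j-P\theta_j$, $J_j=\langle\Delta_j,\Delta_j\rangle_{\theta_j}$ and $H_j=H(X_j,\theta_{j-1})$. Then $\Delta_j=\Delta_{j-1}+\gamma_j(H_j-PH_j)$. Expand the square in the metric at $\theta_{j-1}$, and note that the metric changes by $O(\gamma_jW(Z_j))$ in one step. This gives
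$$\begin{aligned}J_j-J_{j-1}\ge{}&2\gamma_j|\langle\Delta_{j-1},H_j\rangle_{\theta_{j-1}}|+C^{-1}\gamma_j^2|(I-P)(X_j-\mu_{j-1})|^2\\&-C\gamma_jW(Z_j)\big(|\Delta_{j-1}|^2+|\Delta_j|^2\big).\end{aligned}\tag{A.10}$$

*Step 3: averaging over a block.* For $|v|=1$ and $\theta\in\mathcal K_0$, define
$$\psi_{v,\theta}(z)=\min_{Q\in\mathcal P}|\langle v,H(Qz,\theta)\rangle_\theta|,\qquad\chi_\theta(z)=\min_{Q\in\mathcal P}|(I-P)(Qz-\mu)|^2.$$
These functions vanish only on the zero sets of finitely many nonzero polynomials. They are Lipschitz in $(v,\theta)$ with constant $CW(z)$. By compactness, their $\pi$-means are bounded away from zero.

Consider a block $(s,s']$ with $s'=s+\lceil s^{\beta/3}\rceil$. The sum of its steps is $\Gamma\asymp s^{-2\beta/3}$. For small $\kappa$, the error in Lemma A.8 is $o(\Gamma)$. Apply that lemma to $W$ and to a finite net of the functions above. Almost surely, for all large $s$ and uniformly in $(v,\theta)$, the sums over the block satisfy
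$$\sum\gamma_jW(Z_j)\lesssim\Gamma,\qquad\sum\gamma_j\psi_{v,\theta}(Z_j)\gtrsim\Gamma,\qquad\sum\gamma_j\chi_\theta(Z_j)\gtrsim\Gamma.$$

In particular, $|\theta_j-\theta_s|\lesssim\Gamma$ within the block. In the first two terms of (A.10), we may therefore replace $(\Delta_{j-1},\theta_{j-1})$ by $(\Delta_s,\theta_s)$. The errors are $O(\gamma_j\Gamma W(Z_j))$ and $O(\gamma_j^2\Gamma W(Z_j))$, respectively. The first term is also nonnegative. Summing, and using $\Gamma^2=o(\gamma_s)$, we get
$$J_{s'}-J_s\ge\Gamma\Big[\big(c_1|\Delta_s|-C\Gamma\big)_+-C|\Delta_s|^2+c_1\gamma_s\Big].$$
Here $c_1>0$ and $C$ depend only on $\mathcal K_0$, $\pi$ and $\mathcal P$.

*Step 4: conclusion.* If $|\Delta_s|\le2C\Gamma/c_1$, the bracket is positive, because then $|\Delta_s|^2=o(\gamma_s)$. If $2C\Gamma/c_1<|\Delta_s|\le c_1/(4C)$, it is at least $c_1|\Delta_s|/4$.

Since $J_s\asymp|\Delta_s|^2$, there is $\delta_1>0$ such that $J$ strictly increases over every late block that starts with $J_s\le\delta_1$. Suppose that $J$ stayed below $\delta_1$ along all late consecutive blocks. It would then be bounded away from zero, so its increments would eventually be at least a fixed multiple of $\Gamma$. This contradicts $\sum\gamma_j=\infty$.

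So $J$ exceeds $\delta_1$ at arbitrarily late block ends. Its variation within a block tends to $0$, and hence $\liminf_tJ_t\ge\delta_1$. Take for $\mathcal K$ the subset of $\mathcal K_0$ where $J\ge\delta_1/2$ for every $P\in\mathcal P^*$. ∎

**Proof of item 2.** Let $F(x,\theta)$ be either $H(x,\theta)$ or a measurable function $f(x)$ of polynomial growth. Put
$$\xi_j=F(X_j,\theta_{j-1})-\pi_{\theta_{j-1}}\big(F(\cdot,\theta_{j-1})\big).$$
Let $\epsilon_j=j^{-\beta+\kappa}$ with $\kappa$ small. On $\{\theta_{j^-}\in\mathcal K\}$, define
$$g_j(z)=F\big(r_{\theta_{j^-}}(z),\theta_{j^-}\big),\qquad g_j'=W^m\big(\epsilon_j+\mathbb 1_{T(\theta_{j^-},\epsilon_j)}\big),$$
and set both to zero elsewhere.

Eventually $|\theta_{j-1}-\theta_{j^-}|\le u_j^C\gamma_j=o(\epsilon_j)$. For $m$ large enough, Lemma A.1 then gives
$$\big|F(r_{\theta_{j-1}}(z),\theta_{j-1})-g_j(z)\big|\lesssim g_j'(z)\quad\text{for all }z,\qquad\pi(g'_j)\lesssim\epsilon_j^{1-\kappa}.$$
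Apply Lemma A.8 to $g_j$ and to $g_j'$. It follows that $\xi$ satisfies (A.8) for every $\alpha<\beta/2$, with either the weights $\gamma_j$ or the weights $s^{-\beta}$.

Take $F=H$, and set $\bar\theta_t=\theta_t-e_t$ with $e_t$ from (A.9). Eventually $\bar\theta_t$ lies in a compact neighborhood of $\mathcal K$ in $\Theta$. Since $h$ is Hölder with every exponent below $1$, for every $\alpha<\beta/2$ we have
$$\bar\theta_{t+1}=\bar\theta_t+\gamma_{t+1}\big(h(\bar\theta_t)+O(t^{-\alpha})\big).\tag{A.11}$$

As $\beta>1/2$, we can choose $\alpha$ with $\omega:=\beta+2\alpha-1>0$. Lemma A.2 and Young's inequality give
$$w(\bar\theta_{t+1})\le w(\bar\theta_t)-C^{-1}\gamma_{t+1}|h(\bar\theta_t)|^2+C\gamma_{t+1}t^{-2\alpha}.$$
For $C'$ large, the sequence $z_t=w(\bar\theta_t)+C't^{-\omega}$ therefore eventually satisfies
$$z_t-z_{t+1}\gtrsim\gamma_{t+1}\big(|h(\bar\theta_t)|+t^{-\alpha}\big)^2.\tag{A.12}$$

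Being bounded below, $z_t$ decreases to a limit $w^\star$, and $\sum\gamma_{t+1}|h(\bar\theta_t)|^2<\infty$. The function $h$ is uniformly continuous near $\mathcal K$, and $|\bar\theta_{t+1}-\bar\theta_t|\lesssim\gamma_{t+1}$. Each late time with $|h(\bar\theta_t)|\ge\eta>0$ thus starts a stretch that contributes a fixed positive amount to this series. Hence $h(\bar\theta_t)\to0$.

Since $e_t\to0$, we conclude that $w(\theta_t)\to w^\star$ and that every limit point of $(\theta_t)$ lies in $\mathcal L\cap\{w=w^\star\}$. ∎

**Proof of item 3.** The sequence $(\theta_t)$ is bounded and its increments tend to $0$, so its set of limit points is connected. This settles the first case.

For the second case, we use two published results.

- If $g(\theta,x)$ is globally subanalytic and integrable in $x$ for every $\theta$, then $\int g(\theta,x)\,dx$ is a polynomial in globally subanalytic functions and logarithms of positive such functions [6, Theorem 1.3]. It is therefore definable in the structure $\mathbb R_{\rm an,exp}$, which is o-minimal [21].
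- If $g$ is positive, differentiable and definable in an o-minimal structure on a bounded open set, then there are $\eta>0$ and a positive, increasing, definable $C^1$ function $\Psi$ on $(0,\eta)$ with $\Psi'(g)|\nabla g|\ge1$ on $\{g<\eta\}$ [12, Theorem 1].

By the monotonicity theorem for definable functions [9], $\Psi'$ is monotone near $0$. If it is nondecreasing, we replace $\Psi$ by a linear function. So we may take $\Psi$ concave.

Up to an additive constant, $2w(\theta)=\log\det\Sigma+\int\min_PL_\theta(Px)\,\pi(x)\,dx$. Hence $w$ is definable. Let $O$ be a finite union of open balls that covers $\mathcal K$ and has closure in $\Theta$. For a fixed trajectory, apply the second result to $g=w-w^\star$ on $O\cap\{w>w^\star\}$. On $O$ we have $|\nabla w|\asymp|h|$.

Since $\beta>2/3$, we can choose $\alpha\in(1-\beta,\beta/2)$, and then $\alpha<\omega$. Put
$$\zeta_t=z_t-w^\star>0,\qquad\Phi(\zeta)=\Psi(\zeta/2)+\zeta^{1-\alpha/\omega}.$$
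If $w(\bar\theta_t)-w^\star\ge\zeta_t/2$, then $\Psi'(\zeta_t/2)|h(\bar\theta_t)|\gtrsim1$. Otherwise $C't^{-\omega}\ge\zeta_t/2$, so $t^{-\alpha}\gtrsim\zeta_t^{\alpha/\omega}$. In both cases,
$$\Phi'(\zeta_t)\big(|h(\bar\theta_t)|+t^{-\alpha}\big)\gtrsim1.$$
By concavity of $\Phi$, (A.12) and (A.11),
$$\Phi(\zeta_t)-\Phi(\zeta_{t+1})\gtrsim\gamma_{t+1}\big(|h(\bar\theta_t)|+t^{-\alpha}\big)\gtrsim|\bar\theta_{t+1}-\bar\theta_t|.$$
The left side is summable. So $\bar\theta_t$ converges, and so does $\theta_t$. ∎

### A.7. Proof of Theorem 3.3

Take $F=f$ in the proof of Theorem 3.2(2), with the weights $s^{-\beta}$. The partial sums of $\xi_j$ over a window $(s,s+s^\beta]$ are $O(s^{\beta-\alpha})$. Adding consecutive windows gives $\sum_{j\le T}\xi_j=O(T^{1-\alpha})$, which is the first claim.

The second claim follows because $\theta\mapsto\pi_\theta(f)$ is uniformly continuous on $\mathcal K$.

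Let $\beta=1$ and $\eta\in(0,1)$. The sum $\sum_{\eta T\le t\le T}\gamma_t$ is bounded in $T$. Since $h(\bar\theta_t)\to0$, equation (A.11) gives $\max_{\eta T\le t\le T}|\theta_t-\theta_T|\to0$. Therefore
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t=1}^T\pi_{\theta_{t-1}}(f)-\pi_{\theta_T}(f)\Big|\lesssim\eta .$$
Letting $\eta\to0$ proves the last claim. ∎

### A.8. Proof of Theorem 3.4

Almost surely, for large $t$, the inequality $X_t\ne r_{\theta_{t^-}}(Z_t)$ implies $Z_t\in T(\theta_{t^-},\epsilon_t)$. By Lemmas A.1 and A.7 and Theorem 3.2(1), the probability of this event tends to $0$. The same lemmas give, almost surely,
$$\|\pi_{\theta_t}-\pi_{\theta_{t^-}}\|_{\rm TV}\to0,\qquad\big\|\mathbb P\big(r_{\theta_{t^-}}(Z_t)\in\cdot\,\big|\mathcal F_{t^-}\big)-\pi_{\theta_{t^-}}\big\|_{\rm TV}\to0.$$

By dominated convergence, the conclusion holds with $\mathbb 1_A$ replaced by $\mathbb P(A|\mathcal F_s)$, for each fixed $s$. As $s\to\infty$, these variables converge in $L^1$ to $\mathbb P(A|\mathcal F_\infty)$. The theorem follows. ∎
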